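# The Price of Noise: Optimal Entropy Injection and the Cubic Law of Manifold Tearing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Xie and Li (2026) propose to protect counterfactual transport from tearing by switching on noise when the divergence of the velocity crosses a threshold. We ask where, when, and how much noise *should* be injected. On a closed Riemannian manifold, we minimize kinetic energy plus $\lambda$ times the injected noise over all flows joining two given measures.

The optimum is a threshold rule, but it responds to expansion rather than compression. Once $\lambda$ exceeds an explicit curvature scale, all noise is injected at time zero, on the set where the divergence equals $+\lambda$. The remaining transport is a Lipschitz map, whatever the marginals. Injecting all noise first is optimal for every price and all marginals if and only if the Ricci curvature is nonnegative.

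Our main result is a **Cubic Law**. Let the source have a continuous density $\rho$, and let the initial velocity of the noiseless optimal map jump by $J$ across its singular set $\Sigma$. As $\lambda\to\infty$, the optimal noise multiplied by $\lambda^3$ converges to $\frac1{12}\rho J^3\mathcal H^{n-1}|_\Sigma$. The target is arbitrary, and no regularity of the map or of $\Sigma$ is assumed. This determines the leading term of the trade-off between noise and transport energy.

## 1. Introduction

A generative counterfactual moves a factual law $\mu$ to an interventional law $\nu$. Kinetic energy measures how much individuals are changed, and injected noise measures how much of that change is random. The Geometry-Aware Causal Flow (GACF) of Wu, Xie and Li (2026) tries to keep both small. It follows a deterministic velocity field and adds noise only when the estimated divergence falls below a negative threshold. The rule is motivated by a Riccati equation and is not derived from an optimization problem.

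This suggests a question: *if noise may be injected anywhere and at any time, at a fixed price per unit, what is the best way to spend it?*

**A Preliminary Distinction: What Tears.** The source paper describes tearing as a crossing of trajectories before time one. Trajectories of an optimal transport never cross at intermediate times (Cordero-Erausquin, McCann and Schmuckenschläger, 2001; Villani, 2009, Chapter 8). What can happen is that neighbouring individuals leave with very different velocities. We use *tear* for this discontinuity. None of our proofs uses a result of the source paper.

### 1.1 Summary of Contributions

1. **The Optimal Injection Rule (Theorem 7).** Suppose the manifold has dimension $n$, diameter $D$ and $\mathrm{Ric}\ge-K$, and let $\lambda>\sqrt{nK}\,D$. Every optimal flow consists of one initial burst of noise, located where the divergence equals $\lambda$, followed by a Lipschitz map.

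2. **A Characterization of Ricci Curvature (Theorem 9).** If the Ricci curvature is negative in even one direction, then for some price and some smooth marginals it pays to delay noise.

3. **The Cubic Law (Theorem 12).** With $\mathcal I=\int_\Sigma\rho J^3\,d\mathcal H^{n-1}$, noise lowers the total cost by $(\mathcal I/24+o(1))\lambda^{-2}$. The amount used is $(\mathcal I/12+o(1))\lambda^{-3}$, and we identify its limiting distribution.

4. **A Sharp Trade-off (Corollaries 13 and 14).** The largest saving in kinetic energy available with noise $N\to0$ is $((9\mathcal I/32)^{1/3}+o(1))N^{2/3}$. A void in the target bounds $\mathcal I$ below by a multiple of the cube of its width.

## 2. Related Work

**Transport with Controlled Noise.** Our problem is a Riemannian instance of the controlled transport of Tan and Touzi (2013), with a cost linear in a scalar diffusion coefficient. Related Euclidean models include barycentric transport (Gozlan and Juillet, 2020; Gozlan, Le Gouic and Samson, 2025), its dynamic formulation (Guo, Nilsson and Wiesel, 2025), and the Schrödinger–Bass problem (Henry-Labordère et al., 2026).

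**Projections in Subharmonic Order.** The closest work is that of Kim and Ruan (2021). In Euclidean domains they prove duality for Wasserstein projections in subharmonic order, and a Laplacian bound on the optimal potential. In flat space our price can be absorbed into a dilation of the target, and our static problem becomes their forward projection. Proposition 5 is a Riemannian counterpart of their duality.

**Laplacian Bounds and Ricci Curvature.** Mondino and Semola (2021) showed that the Hopf–Lax semigroup propagates Laplacian bounds under a lower Ricci bound, and that this characterizes such bounds on smooth manifolds. Lemma 6 is a variant of their principle that uses the dimension term to absorb negative curvature. Theorem 9 turns the principle into a statement about optimal flows.

**Singular Sets and Our Contribution.** Caffarelli and Friedman (1979) and Générau, Oudet and Velichkov (2020) recover ridges and cut loci as limits of non-contact sets in obstacle problems. Altschuler, Niles-Weed and Stromme (2022) expand the entropic transport cost in terms of integrals over tears when the target is finite. Cubic jump energies are familiar from the theory of folds (Jin and Kohn, 2000). To our knowledge, the Cubic Law and the resulting trade-off are new, including on flat tori and for finite targets.

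## 3. Mathematical Preliminaries and Priced Noise

Throughout, $(M,g)$ is a smooth, closed, connected manifold of dimension $n$ and diameter $D$, with $\mathrm{Ric}\ge-Kg$ and $K\ge0$. Integrals with no measure indicated are taken against volume. We write $P_s$ for the heat semigroup.

### 3.1 Geometry of the Tear

Let $c=d^2/2$ and $\mathcal C(\mu,\nu)=\frac12W_2^2(\mu,\nu)$. For continuous $\phi$, put

$$\phi^c(y)=\min_x\{c(x,y)-\phi(x)\},\qquad \mathcal D(\phi)=\int\phi\,d\mu+\int\phi^c\,d\nu .$$

A function $h$ is $c$-concave if $h=h^{cc}$. A Kantorovich potential is a $c$-concave maximizer of $\mathcal D$, and the maximum is $\mathcal C(\mu,\nu)$. We use two groups of standard facts.

**(F1)** (McCann, 2001; Villani, 2009.) The functions $c(\cdot,y)$, and hence all $c$-concave $h$, are $D$-Lipschitz and uniformly semiconcave. If $v$ is the initial velocity of a minimizing geodesic from $x$ to $y$ in unit time, then $-v$ is a supergradient of $c(\cdot,y)$ at $x$. Where $h$ is differentiable, the map $T=\exp(-\nabla h)$ satisfies $h(x)+h^c(Tx)=c(x,Tx)$, and $c(\cdot,Tx)$ has gradient $\nabla h(x)$ at $x$. If $\mu\ll\mathrm{vol}$ and $h$ is a Kantorovich potential, then $T$ is the optimal map.

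**(F2)** (Alberti, Ambrosio and Cannarsa, 1992; Ambrosio, Fusco and Pallara, 2000.) Let $\Sigma$ be the set where a $c$-concave $h$ is not differentiable, and let $J(x)$ be the diameter of the superdifferential $\partial^+h(x)$. Up to an $\mathcal H^{n-1}$-null set, $\Sigma$ is covered by countably many $C^1$ hypersurfaces, and $\partial^+h$ is a segment on $\Sigma$. The distribution $m=-\Delta h$ is a finite signed measure that vanishes on $\mathcal H^{n-1}$-null sets. Its restriction to $\Sigma$ is $J\,\mathcal H^{n-1}|_\Sigma$.

**Definition 1 (Tearing Energy).** If $\mu$ has a continuous density $\rho$ and $h$ is a Kantorovich potential, set

$$\mathcal I(\mu,\nu)=\int_\Sigma\rho\,J^3\,d\mathcal H^{n-1}.$$

This is finite by (F2), since $J\le2D$. It does not depend on the choice of $h$, since $\nabla h$ is determined almost everywhere on the open set $\{\rho>0\}$.

### 3.2 Noisy Flows and Their Cost

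Consider $dX_t=u_t(X_t)\,dt+\sqrt{2\varepsilon_t}\,dW_t$, where $\varepsilon_t\ge0$ is any adapted rule. The measure $p(dt,dx)=\mathbb E[\varepsilon_t\,\delta_{X_t}(dx)]\,dt$ records where noise is injected. Itô's formula leads to the following definition.

**Definition 2 (Noisy Flow).** A noisy flow from $\mu$ to $\nu$ consists of probability measures $\mu_t$, a field $u\in L^2(\mu_t\,dt)$, and a finite measure $p\ge0$ on $[0,1]\times M$, such that for all smooth $f$,

$$\int f_1\,d\nu-\int f_0\,d\mu=\int_0^1\!\!\int\big(\partial_tf+\langle u,\nabla f\rangle\big)\,d\mu_t\,dt+\int\Delta f\,dp. \tag{1}$$

Its kinetic energy is $A=\frac12\int_0^1\int|u|^2d\mu_t\,dt$, and its noise is $N=p([0,1]\times M)$. For $\lambda>0$, set

$$\mathcal T_\lambda(\mu,\nu)=\inf\,(A+\lambda N).$$

A *burst* $p=\delta_0\otimes q$ replaces $\mu$ instantly by $\mu+\Delta q$. For a continuous price $\Lambda:M\to(0,\infty)$, define the static cost

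$$\mathcal S_\Lambda(\mu,\nu)=\inf\Big\{\mathcal C(\mu+\Delta q,\nu)+\int\Lambda\,dq\Big\},$$

over measures $q\ge0$ for which $\mu+\Delta q$ is a probability measure. Following a burst by a displacement interpolation shows that $\mathcal T_\lambda\le\mathcal S_\lambda$.

**Remark 3 (Bursts as Limits).** Since $\Delta q$ is a measure, Green's representation gives $q\in L^1$. If $\mu$ has a positive density, the burst can be spread over $[0,\delta]$ by taking $\mu_t=\mu+(t/\delta)\Delta q$ and $p=q\,dt/\delta$. This has a finite diffusion coefficient almost everywhere, and the total cost converges as $\delta\to0$.

## 4. From Priced Noise to an Obstacle Problem

Call a continuous $\phi$ *$\Lambda$-admissible* if $\Delta\phi\ge-\Lambda$ in distributions.

**Lemma 4 (The Admissible Envelope).** *Every $c$-concave $h$ has a largest $\Lambda$-admissible minorant $\mathrm{Env}_\Lambda h$. Write $w=h-\mathrm{Env}_\Lambda h$.*

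*(a) The function $w$ is Lipschitz. Among nonnegative $H^1$ functions it minimizes*

$$\tfrac12\int|\nabla w|^2-\int\langle\nabla h,\nabla w\rangle+\int\Lambda w .$$

*(b) For constant $\Lambda=\lambda$, we have $\|\nabla^2\mathrm{Env}_\lambda h\|_\infty\le C_M(1+\lambda)$.*

*(c) Let $\Lambda=\lambda\beta$, with $\beta>0$ continuous and fixed. For large $\lambda$ we have $w\le C/\lambda$, uniformly in $h$. Wherever $\partial^+h(x)$ is a point or a segment,*

$$\limsup_{\lambda\to\infty}\lambda w(x)\le \frac{J(x)^2}{8\beta(x)} .$$

The proof is in Appendix A.1.

**Proposition 5 (Duality).** *The infimum defining $\mathcal S_\Lambda$ is attained, and*

$$\mathcal S_\Lambda(\mu,\nu)=\max\{\mathcal D(\phi):\phi\text{ is }\Lambda\text{-admissible}\}.$$

*Some maximizer has the form $\mathrm{Env}_\Lambda h$ with $h$ $c$-concave.*

*Proof.* For smooth admissible $\phi$ and $\eta=\mu+\Delta q$,

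$$\mathcal C(\eta,\nu)+\int\Lambda\,dq\ \ge\ \mathcal D(\phi)+\int(\Delta\phi+\Lambda)\,dq\ \ge\ \mathcal D(\phi). \tag{2}$$

A continuous admissible $\phi$ is the uniform limit of the smooth admissible functions $\min_M(\Lambda/P_s\Lambda)\,P_s\phi$. Hence $\mathcal S_\Lambda\ge\mathcal D(\phi)$ for every admissible $\phi$.

Conversely, consider pairs $(\pi,q)$, where $\pi$ is a probability measure on $M^2$ with second marginal $\nu$, and $q\ge0$ satisfies $\int\Lambda\,dq\le D^2$. These pairs form a compact convex set. The bound on $q$ is harmless, because $q=0$ costs at most $D^2/2$. Apply the minimax theorem to

$$\int c\,d\pi+\int\phi\,d(\mu-\pi_1)+\int(\Delta\phi+\Lambda)\,dq,\qquad\phi\in C^\infty(M),$$

where $\pi_1$ is the first marginal. It gives primal attainment and

$$\mathcal S_\Lambda=\sup_\phi\{\mathcal D(\phi)-D^2k_\phi\},\qquad k_\phi=\max_M(-\Delta\phi/\Lambda-1)_+ .$$

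The function $\phi/(1+k_\phi)$ is admissible. Since $\mathcal D$ is concave, $\mathcal D(0)=0$ and $\mathcal D\le D^2/2$, its dual value is at least $\mathcal D(\phi)-D^2k_\phi$. This proves equality of the values.

For a maximizing sequence $\phi_j$, let $h_j=\phi_j^{cc}$. Then $\phi_j\le\mathrm{Env}_\Lambda h_j$ and $\phi_j^c=h_j^c$. After adding constants, a subsequence of $h_j$ converges uniformly to a $c$-concave $h$. The envelope is monotone and commutes with constants, so it is continuous in the uniform norm. Therefore

$$\mathcal S_\Lambda\le\int\mathrm{Env}_\Lambda h\,d\mu+\int h^c\,d\nu\le\mathcal D(\mathrm{Env}_\Lambda h).\qquad\blacksquare$$

## 5. The Optimal Injection Rule

To compare a burst with arbitrary flows, we evolve the dual potential in time. For continuous $\phi$, define

$$\phi_0(y)=\max_x\{\phi(x)-D\,d(x,y)\},\qquad\phi_t(y)=\max_x\{\phi_0(x)-c(x,y)/t\}.$$

This is the Hopf–Lax evolution of the $D$-Lipschitz function $\phi_0\ge\phi$. It is Lipschitz in $(t,y)$, semiconvex for $t>0$, and satisfies $\partial_t\phi_t=\frac12|\nabla\phi_t|^2$ almost everywhere. For $t>0$ we also have

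$$\phi_t(y)=\max_{x\in M,\ s\ge t}\Big\{\phi(x)-\frac{d(x,y)^2}{2s}-\frac{D^2}2(s-t)\Big\}. \tag{3}$$

Indeed, both sides equal $\max_x\{\phi(x)-\ell_t(d(x,y))\}$, where $\ell_t(r)=r^2/2t$ for $r\le Dt$ and $\ell_t(r)=Dr-D^2t/2$ otherwise. In particular, $\phi_1=-\phi^c$.

**Lemma 6 (Propagation of the Threshold).** *If $\lambda>\sqrt{nK}\,D$ and $\phi$ is $\lambda$-admissible, then for all $t\ge0$,*

$$\Delta\phi_t\ge-\lambda+\Theta(t),\qquad\Theta(t)=\frac{\lambda^2-nKD^2}{2\lambda}\big(1-e^{-2\lambda t/n}\big).$$

*Proof.* Approximating $\phi$ by $P_s\phi$, we may assume it is smooth. The case $t=0$ follows from $t>0$ by uniform convergence. By semiconvexity, it suffices to consider points $y$ where $\phi_t$ is twice differentiable.

Let $(x,s)$ attain (3), and let $\gamma:[0,s]\to M$ be a minimizing geodesic from $x$ to $y$. Optimality in $s$ gives $|\dot\gamma|\le D$. Take a parallel orthonormal frame $V_i$ along $\gamma$, and put $a(\tau)=e^{\lambda(\tau-s)/n}$. The curves $\tau\mapsto\exp_{\gamma(\tau)}(\epsilon\,a(\tau)V_i(\tau))$ give lower bounds for $\phi_t(\exp_y\epsilon V_i(s))$, with equality at $\epsilon=0$. Summing their second variations yields

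$$\Delta\phi_t(y)\ge a(0)^2\Delta\phi(x)-\int_0^s\big(n\dot a^2-a^2\,\mathrm{Ric}(\dot\gamma,\dot\gamma)\big)\,d\tau\ge-\lambda a(0)^2-\Big(\frac{\lambda^2}n+KD^2\Big)\int_0^sa^2\,d\tau .$$

Since $a(0)^2=1-\frac{2\lambda}n\int_0^sa^2\,d\tau$, the right side equals $-\lambda+\Theta(s)$. Finally, $\Theta(s)\ge\Theta(t)$. $\blacksquare$

**Theorem 7 (Optimal Injection Rule).** *Let $\mu,\nu$ be arbitrary probability measures, and let $\lambda>\sqrt{nK}\,D$. Then $\mathcal T_\lambda=\mathcal S_\lambda$, and optimal flows exist. There is a Lipschitz gradient field $U$, with $\operatorname{div}U\le\lambda$ almost everywhere, such that every optimal flow has the following properties.*

1. *All noise is injected at time zero: $p=\delta_0\otimes q$, with $q\in L^1$.*
2. *We have $\operatorname{div}U=\lambda$ almost everywhere on $\{q>0\}$.*
3. *For almost every $t$, $\mu_t=\exp(tU)_\#(\mu+\Delta q)$. The map $\exp(U)$ sends $\mu+\Delta q$ to $\nu$ and is $C_M(1+\lambda)$-Lipschitz.*

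*Proof.* Let $\phi=\mathrm{Env}_\lambda h$ be a dual maximizer, and set $U=-\nabla\phi$. By Lemma 6, $\phi_0$ is admissible. Also $\phi\le\phi_0\le h$, because $h$ is $D$-Lipschitz. Maximality gives $\phi=\phi_0$, so $|U|\le D$. Lemma 4(b) now gives the Lipschitz bounds.

**Step 1: A Lower Bound for Every Flow.** Let $f_t$ be the average of $P_\epsilon\phi_{t+s}$ against a smooth probability density in $s\in(0,\epsilon)$. Then $f$ is smooth and $\Delta f_t\ge-\lambda+\Theta(t)$. The gradient estimate $|\nabla P_\epsilon\psi|^2\le e^{2K\epsilon}P_\epsilon|\nabla\psi|^2$ (Bakry, Gentil and Ledoux, 2014) and Jensen's inequality give $\partial_tf\ge\frac12e^{-2K\epsilon}|\nabla f|^2$. Hence

$$\partial_tf+\langle u,\nabla f\rangle\ge-\tfrac12e^{2K\epsilon}|u|^2 .$$

Insert $f$ in (1) and let $\epsilon\to0$. We obtain

$$A+\lambda N\ge\mathcal S_\lambda+\int\Theta(t)\,dp. \tag{4}$$

Thus $\mathcal T_\lambda=\mathcal S_\lambda$, and a static minimizer provides an optimal flow. Since $\Theta>0$ on $(0,1]$, every optimal flow has $p=\delta_0\otimes q$.

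**Step 2: The Equality Cases.** For an optimal flow, (1) is the continuity equation from $\eta=\mu+\Delta q$ to $\nu$. In particular, $\eta$ is a limit of the $\mu_t$ and is a probability measure, so $q\in L^1$. The Benamou–Brenier formula gives $A\ge\mathcal C(\eta,\nu)$, with equality only for displacement interpolations (Benamou and Brenier, 2000; Erbar, 2010).

Since $q\in L^1$ and $\Delta\phi\in L^\infty$, smoothing shows that (2) holds for our $\phi$. Optimality forces equality in Benamou–Brenier and in both inequalities of (2). The second equality in (2) is property 2.

The first equality in (2) says that $\phi(x)+\phi^c(y)=c(x,y)$ on the support of every optimal plan from $\eta$ to $\nu$. At such a pair, the $C^1$ function $\phi+\phi^c(y)$ touches $c(\cdot,y)$ from below. By (F1), every minimizing geodesic from $x$ to $y$ has initial velocity $U(x)$. This proves property 3. $\blacksquare$

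**Remark 8 (The Sign of the Trigger).** GACF injects noise at strongly negative divergence. An optimal flow injects it only at the largest permitted positive divergence. By (4), each unit injected at a later time $t$ raises the cost above the optimum by at least $\Theta(t)$. Note also that noiseless optimal maps can be discontinuous even for smooth positive densities (Loeper, 2009), whereas property 3 has no such exception.

**Theorem 9 (Timing and Ricci Curvature).** *The equality $\mathcal T_\lambda(\mu,\nu)=\mathcal S_\lambda(\mu,\nu)$ holds for all $\lambda>0$ and all $\mu,\nu$ if and only if $\mathrm{Ric}\ge0$.*

*Proof.* Sufficiency is Theorem 7 with $K=0$. Suppose the Ricci tensor has a negative direction at $x_0$. Appendix A.2 constructs $f\in C^\infty(M)$ with

$$\Delta f\ge-1,\qquad\Delta f(x_0)=-1,\qquad B:=\big(|\nabla^2f|^2+\mathrm{Ric}(\nabla f,\nabla f)\big)(x_0)<0. \tag{5}$$

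For small $\lambda$, the function $\phi=\lambda f$ is $c$-concave (Villani, 2009, Theorem 13.5), $T=\exp(-\nabla\phi)$ is a diffeomorphism, and $\phi^c$ is smooth. Let $\mu$ be normalized volume and $\nu=T_\#\mu$. Since $\phi$ is admissible, $\mathcal S_\lambda(\mu,\nu)=\mathcal C(\mu,\nu)$.

Along the trajectory from $x_0$, the divergence $\theta$ of the velocity starts at $\lambda$. The Raychaudhuri equation gives

$$\dot\theta=-|\nabla u|^2-\mathrm{Ric}(u,u)=-\lambda^2B+O(\lambda^3).$$

The final velocity is $\nabla\phi^c$, so $\Delta\phi^c(Tx_0)=\theta(1)>\lambda$ for small $\lambda$.

Choose a smooth nonzero $q\ge0$ supported where $\Delta\phi^c>\lambda$. For small $\epsilon$, the measure $\nu_\epsilon=\nu-\epsilon\Delta q$ is a probability measure. Transport $\mu$ optimally to $\nu_\epsilon$, and inject $\epsilon q$ at time one.

Let $\psi_\epsilon$ be the target-side Kantorovich potential for $(\mu,\nu_\epsilon)$. Duality gives $\mathcal C(\mu,\nu_\epsilon)\le\mathcal C(\mu,\nu)-\epsilon\int\psi_\epsilon\Delta q$. By compactness and uniqueness of potentials for positive densities, $\psi_\epsilon\to\phi^c$ uniformly up to constants. Hence, for small $\epsilon$,

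$$\mathcal T_\lambda\le\mathcal C(\mu,\nu)-\epsilon\int(\Delta\phi^c-\lambda)\,q+o(\epsilon)<\mathcal S_\lambda.\qquad\blacksquare$$

## 6. The Cubic Law of Manifold Tearing

Fix a $c$-concave $h$, with $T,\Sigma,J,m$ as in Section 3.1, and a continuous $\beta>0$. For continuous $\phi$, define the *defect*

$$e_\phi(y)=c(y,Ty)-\phi(y)-\phi^c(Ty)\ \ge0 .$$

When $\mu\ll\mathrm{vol}$ and $h$ is a Kantorovich potential, Proposition 5 becomes

$$\mathcal C(\mu,\nu)-\mathcal S_{\lambda\beta}(\mu,\nu)=\min\Big\{\int e_\phi\,d\mu:\ \phi\text{ is }\lambda\beta\text{-admissible}\Big\}. \tag{6}$$

We first show that every tear forces a defect, using a blow-up argument in the spirit of Fonseca and Müller (1992). We then show that the envelope of $h$ incurs no more than this.

**Lemma 10 (Unavoidable Defect).** *Let $\phi_\lambda$ be $\lambda\beta$-admissible, with $|\phi_\lambda(y)-\phi_\lambda(y')|\le D\,d(y,y')+C/\lambda$ for all $y,y'$. Then for every continuous $\zeta\ge0$,*

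$$\liminf_{\lambda\to\infty}\lambda^2\int\zeta\,e_{\phi_\lambda}\ \ge\ \frac1{24}\int_\Sigma\frac{\zeta J^3}{\beta^2}\,d\mathcal H^{n-1}.$$

*Proof.* Write $e_\lambda=e_{\phi_\lambda}$.

**Step 1: Blow-up at a Point of the Tear.** Fix $x\in\Sigma$ at which $\partial^+h(x)$ is a segment, with midpoint $\bar v$ and length $J=J(x)$. In suitable normal coordinates at $x$,

$$h(z)=h(0)+\bar v\cdot z-\tfrac J2|z_1|+o(|z|). \tag{7}$$

The functions $\lambda(h(z/\lambda)-h(0))$ converge locally uniformly, and their semiconcavity constants tend to zero. Their gradients therefore converge to $\bar v-\frac J2\operatorname{sgn}(z_1)\mathbf e_1$, uniformly on compact subsets of $\{z_1\ne0\}$.

Fix a Euclidean ball $B_R$. The functions

$$\Phi_\lambda(z)=\lambda\big(\phi_\lambda(z/\lambda)-\phi_\lambda(0)\big)-\bar v\cdot z$$

are uniformly bounded on $B_R$. By the definition of the $c$-transform, for almost every $y$ and all $y'$,

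$$e_\lambda(y)\ge\phi_\lambda(y')-\phi_\lambda(y)-\big[c(y',Ty)-c(y,Ty)\big].$$

Bound the bracket above using semiconcavity of $c(\cdot,Ty)$, whose gradient at $y$ is $\nabla h(y)$. Set $\Psi_\lambda=\Phi_\lambda+\frac J2|z_1|$. For almost every $z\in B_R$, and every $z'\in B_R$ on the same side of $\{z_1=0\}$, we obtain

$$\lambda e_\lambda(z/\lambda)\ge\Psi_\lambda(z')-\Psi_\lambda(z)-r_\lambda(z),\qquad\|r_\lambda\|_{L^1(B_R)}\to0. \tag{8}$$

Let $\Delta_0$ be the flat Laplacian. Take a nonnegative $\xi\in C_c^\infty(B_R)$ that is even in $z_1$ and satisfies $\Delta_0\xi\ge-1$. On each half-ball, the nonnegative density $1+\Delta_0\xi$ has the same mass as Lebesgue measure. Average (8) in $z'$ against this density, normalized, and then integrate in $z$. This gives

$$\int_{B_R}\lambda e_\lambda(z/\lambda)\,dz\ge\int\Psi_\lambda\,\Delta_0\xi\,dz-o(1).$$

The rescaled metrics converge smoothly to the flat metric, and $\Phi_\lambda$ is bounded. Admissibility therefore implies $\int\Phi_\lambda\Delta_0\xi\,dz\ge-\beta(x)\int\xi\,dz-o(1)$. Also, $\int\frac J2|z_1|\Delta_0\xi\,dz=J\int_{\{z_1=0\}}\xi$. Taking the supremum over all such $\xi$, we find

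$$\liminf_{\lambda\to\infty}\lambda^{n+1}\!\int_{B_{R/\lambda}(x)}\!\zeta e_\lambda\ \ge\ \zeta(x)\Gamma_R(x),\qquad\Gamma_R(x)=\sup_\xi\Big\{J\int_{\{z_1=0\}}\xi-\beta(x)\int\xi\Big\}. \tag{9}$$

The function $\Gamma_R$ is nonnegative and Borel.

**Step 2: The Best Profile.** Let $k$ be an even mollification of $\frac12(a^2-z_1^2)_+$, so that $k''\ge-1$. Let $0\le\chi\le1$ be smooth and compactly supported in the unit ball of $\mathbb R^{n-1}$, whose volume we denote by $\omega_{n-1}$. For $0<\delta<1$ and large $R$, the function

$$\xi(z)=(1-\delta)\,k(z_1)\,\chi(z_\perp/R)$$

is allowed in (9). Let $R\to\infty$, and then remove $\delta$, the cutoff and the mollification. With $a=J/(2\beta(x))$, this gives

$$\liminf_{R\to\infty}\frac{\Gamma_R(x)}{\omega_{n-1}R^{n-1}}\ge\frac{Ja^2}2-\frac{2\beta(x)a^3}3=\frac{J^3}{24\beta(x)^2}. \tag{10}$$

**Step 3: Integration along the Tear.** Let $\Sigma'\subset\Sigma$ be a finite disjoint union of compact subsets of $C^1$ hypersurfaces. As $r\to0$,

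$$\sup_y\mathcal H^{n-1}(\Sigma'\cap B_r(y))\le(1+o(1))\,\omega_{n-1}r^{n-1}.$$

Integrate (9) over $\Sigma'$. Fatou's lemma and Fubini's theorem give

$$\int_{\Sigma'}\zeta\,\Gamma_R\,d\mathcal H^{n-1}\le\omega_{n-1}R^{n-1}\liminf_{\lambda\to\infty}\lambda^2\int\zeta e_\lambda .$$

Divide by $\omega_{n-1}R^{n-1}$, and let $R\to\infty$ using (10) and Fatou's lemma. By (F2), sets of the form $\Sigma'$ exhaust $\Sigma$ up to a null set. $\blacksquare$

**Lemma 11 (The Envelope Is Asymptotically Optimal).** *Let $w_\lambda=h-\mathrm{Env}_{\lambda\beta}h$. For every continuous $\zeta\ge0$,*

$$\lim_{\lambda\to\infty}\lambda^2\int\zeta w_\lambda=\frac1{24}\int_\Sigma\frac{\zeta J^3}{\beta^2}\,d\mathcal H^{n-1}.$$

*Proof.* Put $\phi_\lambda=h-w_\lambda$. Since $\phi_\lambda\le h$, we have $\phi_\lambda^c\ge h^c$, and so

$$e_{\phi_\lambda}\le w_\lambda. \tag{11}$$

Lemmas 4(c) and 10 thus give the lower bound for every $\zeta\ge0$.

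It suffices to prove the upper bound for $\zeta=\beta$. For general $\zeta$, one then applies the lower bound to $C\beta-\zeta\ge0$ and subtracts. Set

$$F(\lambda)=\int\beta w_\lambda,\qquad I=\int_\Sigma\frac{J^3}\beta\,d\mathcal H^{n-1},$$

and let $E(\lambda)$ be the minimum in Lemma 4(a). Differentiating that energy along the multiples of $w_\lambda$ gives $\int|\nabla w_\lambda|^2+\lambda F(\lambda)=\int w_\lambda\,dm$. Therefore

$$\lambda F(\lambda)=2E(\lambda)+\int w_\lambda\,dm. \tag{12}$$

In particular, $E(\lambda)\to0$, since $w_\lambda\le C/\lambda$ and $E\le0$.

As a minimum of affine functions, $E$ is concave, and $F(\lambda)$ is a supergradient at $\lambda$. Thus $E(\lambda)=-\int_\lambda^\infty F(s)\,ds$. The lower bound $\liminf s^2F(s)\ge I/24$ now implies

$$\limsup_{\lambda\to\infty}\lambda E(\lambda)\le-I/24 .$$

By (F2), $\partial^+h$ is a point or a segment $m^+$-almost everywhere. Lemma 4(c) and the reverse Fatou lemma give

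$$\limsup_{\lambda\to\infty}\lambda\int w_\lambda\,dm\le\int\frac{J^2}{8\beta}\,dm^+=\frac I8 .$$

Multiplying (12) by $\lambda$, we conclude that $\limsup\lambda^2F(\lambda)\le-\frac I{12}+\frac I8=\frac I{24}$. $\blacksquare$

**Theorem 12 (The Cubic Law).** *Let $\mu$ have a continuous density $\rho$, and let $\nu$ be any probability measure. Then*

$$\mathcal T_\lambda(\mu,\nu)=\tfrac12W_2^2(\mu,\nu)-\frac{\mathcal I(\mu,\nu)}{24\lambda^2}+o(\lambda^{-2})\qquad(\lambda\to\infty).$$

*For any choice of optimal flows, the bursts $q_\lambda$ satisfy*

$$\lambda^3q_\lambda\ \rightharpoonup\ \tfrac1{12}\,\rho\,J^3\,\mathcal H^{n-1}|_\Sigma$$

*weakly as measures. In particular, their total noise satisfies $\lambda^3N_\lambda\to\mathcal I/12$.*

*Proof.* **Step 1: The Cost.** Let $h$ be a Kantorovich potential. By Proposition 5, some minimizer in (6) is the envelope of a $c$-concave function, which may depend on $\lambda$. By Lemma 4(c), these minimizers satisfy the hypothesis of Lemma 10. That lemma bounds (6) from below. Testing (6) with $\mathrm{Env}_{\lambda\beta}h$, and using (11) and Lemma 11, gives the matching upper bound. Hence, for every continuous $\beta>0$,

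$$\lambda^2\big(\mathcal C-\mathcal S_{\lambda\beta}\big)\to\frac1{24}\int_\Sigma\frac{\rho J^3}{\beta^2}\,d\mathcal H^{n-1}. \tag{13}$$

Take $\beta=1$ and apply Theorem 7.

**Step 2: The Noise.** Let $\zeta$ be continuous and $|s|$ small. Using $q_\lambda$ as a competitor at the price $\lambda(1+s\zeta)$ gives

$$\mathcal S_{\lambda(1+s\zeta)}\le\mathcal S_\lambda+\lambda s\int\zeta\,dq_\lambda .$$

By (13),

$$\liminf_{\lambda\to\infty}\ s\lambda^3\int\zeta\,dq_\lambda\ge\frac1{24}\int_\Sigma\rho J^3\big(1-(1+s\zeta)^{-2}\big)\,d\mathcal H^{n-1}.$$

Divide by $s$, and let $s\to0$ from each side. The resulting upper and lower bounds both equal $\frac1{12}\int_\Sigma\zeta\rho J^3\,d\mathcal H^{n-1}$. $\blacksquare$

**Corollary 13 (The Pareto Frontier).** *Let $\mu,\nu$ be as in Theorem 12. Let $\mathcal A(N)$ be the infimum of the kinetic energy over all flows with noise at most $N$. As $N\to0$,*

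$$\tfrac12W_2^2(\mu,\nu)-\mathcal A(N)=\Big(\frac9{32}\,\mathcal I\Big)^{1/3}N^{2/3}+o(N^{2/3}).$$

*Proof.* Put $\lambda=\tau N^{-1/3}$, with $\tau>0$. Every competing flow satisfies

$$\mathcal C-A\le\mathcal C-\mathcal T_\lambda+\lambda N=\Big(\frac{\mathcal I}{24\tau^2}+\tau+o(1)\Big)N^{2/3}.$$

If $\tau^3>\mathcal I/12$, an optimal flow at price $\lambda$ has noise at most $N$ for small $N$. It saves $(\mathcal I/(8\tau^2)+o(1))N^{2/3}$ in kinetic energy. As $\tau\downarrow(\mathcal I/12)^{1/3}$, both coefficients tend to $\frac32(\mathcal I/12)^{1/3}=(9\mathcal I/32)^{1/3}$. $\blacksquare$

**Corollary 14 (Voids Force Noise).** *Let $\mu$ be as in Theorem 12, and suppose the sectional curvature is at least $-\kappa^2$. Let $\operatorname{supp}\nu=Y_1\cup Y_2$, where $Y_1,Y_2$ are nonempty compact sets at distance $\ell>0$. Then*

$$\lim_{\lambda\to\infty}\lambda^3N_\lambda\ge\frac1{12}\Big(\frac{\kappa D}{\sinh\kappa D}\,\ell\Big)^3\inf\Big\{\int_{\partial\Omega}\rho\,d\mathcal H^{n-1}:\ \Omega\text{ open},\ \mu(\Omega)=\nu(Y_1)\Big\}.$$

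*The curvature factor is $1$ when $\kappa=0$, and the infimum is positive when $\rho>0$.*

*Proof.* Choose a Kantorovich potential of the form $h=\min(h_1,h_2)$, with $h_i=\min_{y\in Y_i}\{c(\cdot,y)-\psi(y)\}$. Where $h_1=h_2$, two supergradients of $h$ come from minimizing geodesics ending in $Y_1$ and $Y_2$. Toponogov's hinge comparison gives $J\ge\ell\kappa D/\sinh\kappa D$ there. This set therefore lies in $\Sigma$ and has zero volume. It contains the boundary of $\Omega=\{h_1<h_2\}$, and $\mu(\Omega)=\nu(Y_1)$. Apply Theorem 12. Positivity of the infimum is the isoperimetric inequality on $M$. $\blacksquare$

## 7. Exact Verification: An Intervention on the Circle

Let $M=[-L/2,L/2]$ with its endpoints identified, let $\mu$ be uniform, and let $\nu=\delta_0$. Then $h=x^2/2$. The tear is the antipode of $0$, where $J=L$, so $\mathcal I=L^2$.

Let $s$ be the distance to the antipode, and set

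$$a=\frac L{2(1+\lambda)},\qquad q=\frac{(a^2-s^2)_+}{2L},\qquad\phi=h-\frac{1+\lambda}2(a-s)_+^2 .$$

The function $\phi$ is $C^{1,1}$ and admissible, with $\phi''=-\lambda$ on $\{q>0\}$. The burst moves the mass of $\{s<a\}$ to the two endpoints of that interval, where $\phi=h$. Both inequalities in (2) are equalities, and

$$\mathcal T_\lambda=\frac{L^2}{24}-\frac{L^2}{24(1+\lambda)^2},\qquad N_\lambda=\frac{L^2}{12(1+\lambda)^3}.$$

These exact values agree with both constants in Theorem 12.

## 8. Discussion and Implications for Counterfactual Generation

### 8.1 Distance Alone Does Not Call for Noise

Suppose the Kantorovich potential $h$ is $C^2$, and let $\lambda$ exceed both $\max(-\Delta h)$ and $\sqrt{nK}\,D$. Then $h$ is a dual maximizer, and equality in (2) forces $q=0$.

This applies to the mollified interventions of the source paper on flat tori and round spheres. There, optimal maps between smooth positive densities are smooth (Cordero-Erausquin, 1999; Loeper, 2011). For a smooth positive factual density and a heat-kernel target, the optimal noise is therefore exactly zero at all sufficiently high prices, wherever the intervention is centred.

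### 8.2 Scope of the Results

We treat closed manifolds and optimize drift and noise together. We make no claim about the best correction to a fixed learned drift. The energy $\mathcal I$ detects only tears of codimension one, and smaller singularities contribute $o(\lambda^{-2})$ to the cost. For $\lambda\le\sqrt{nK}\,D$, Theorem 9 shows that an initial burst can fail to be optimal, but we do not describe the optimal flows.

## 9. Conclusion and Future Work

Putting a price on noise produces a divergence threshold as an optimality condition. At high prices, noise is spent at time zero along the tears of the deterministic map, in proportion to the cube of the velocity jump. Natural next steps are to determine the optimal schedule at low prices in negative curvature, and to find the laws governing tears of higher codimension.

## Appendix A. Extended Mathematical Proofs

### A.1 Proof of Lemma 4: Regularity and Barriers

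**(a)** The energy is convex and, by Poincaré's inequality, coercive on $\{w\ge0\}$. Let $w$ be a minimizer. Then $\phi=h-w$ solves the classical obstacle problem with upper obstacle $h$. Since $\Delta h\le C_M$, the Lewy–Stampacchia inequality (Kinderlehrer and Stampacchia, 1980; Gigli and Mosconi, 2015) gives

$$-\Lambda\le\Delta\phi\le C_M .$$

Thus $\phi\in W^{2,r}$ for all finite $r$. In particular, $\phi\in C^1$ and $w$ is Lipschitz. Moreover, $\Delta\phi=-\Lambda$ outside the contact set $Z=\{\phi=h\}$. This set is nonempty because $\int\Delta\phi=0$.

If $\tilde\phi\le h$ is admissible, then $\tilde\phi-\phi$ is subharmonic outside $Z$ and nonpositive on $Z$. The maximum principle gives $\tilde\phi\le\phi$.

**(b)** We follow the standard argument (Caffarelli, 1998). Put $L=1+\lambda$, and let all constants depend only on $M$.

At $x\in Z$, semiconcavity gives $\phi\le h\le l+C|z|^2$ in normal coordinates, where $l$ is the affine Taylor polynomial of $\phi$ at $x$. Its slope is at most $D$. The nonnegative function $l+C|z|^2-\phi$ vanishes at $x$ and has Laplacian bounded by $CL$. Harnack's inequality gives $|\phi-l|\le CLr^2$ on $B_{2r}(x)$, for all $r$ below a fixed $r_0$.

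Let $0<r=d(y,Z)\le r_0$, and choose a nearest point $x\in Z$. On $B_r(y)$ we have $\Delta(\phi-l)=-\lambda-\Delta l$. Interior Schauder estimates give $|\nabla^2\phi(y)|\le CL$. If $d(y,Z)>r_0$, the same estimates apply directly, because $\min h\le\phi\le\max h$.

At almost every point of $Z$, the touching inequality gives $\nabla^2\phi\le Cg$. Together with $\Delta\phi\ge-\lambda$, this bounds the whole Hessian by $CL$.

**(c)** Suppose $b\le h$ on a ball about $x$, that $\Delta b\ge-\lambda\beta$ there, and that $b<\min h$ near its boundary. Then $\max(b,\min h)$, extended by $\min h$, is an admissible minorant of $h$. Hence $w(x)\le h(x)-b(x)$.

For the uniform bound, take a fixed radius on which $\Delta(|z|^2/2)\le2n$. With $\delta=\min\beta/(2n)$, use

$$b=h(x)-\frac{D^2}{2\delta\lambda}-\frac{\delta\lambda}2|z|^2 .$$

This lies below $h(x)-D|z|$. It meets all three conditions for large $\lambda$, uniformly in $x$ and $h$.

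For the pointwise bound, use (7), allowing $J=0$. Fix a small $\delta>0$, and put $\alpha=\beta(x)-(n+1)\delta$. On a sufficiently small ball, $h\ge h(x)+\bar v\cdot z-\frac J2|z_1|-\delta|z|$. By Young's inequality, this lower bound is at least

$$b=h(x)+\bar v\cdot z-\frac1\lambda\Big(\frac{J^2}{8\alpha}+\frac\delta2\Big)-\frac\lambda2\big(\alpha z_1^2+\delta|z|^2\big).$$

We have $\Delta b=-\lambda(\alpha+n\delta+O(|z|^2))+O(1)$. After shrinking the ball, all three conditions hold for large $\lambda$. Therefore $\limsup\lambda w(x)\le J^2/(8\alpha)+\delta/2$. Let $\delta\to0$. $\blacksquare$

### A.2 Construction of the Function in (5)

Let $\mathrm{Ric}_{x_0}(v,v)<0$, so that $n\ge2$. Use normal coordinates at $x_0$, and write $s=|z|$. Choose $r_0$ small enough that $\Delta s\ge3/(4s)$ on $B_{3r_0}\setminus\{x_0\}$.

For $0<r<r_0$, put $G_r=(r^4+s^4)^{1/8}$. Its radial derivatives satisfy $G_r''\ge-G_r'/(2s)$. Hence

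$$\Delta G_r\ge\frac{G_r'}{4s}=\tfrac18s^2(r^4+s^4)^{-7/8}\qquad\text{on }B_{3r_0}.$$

On $B_r$, this is at least $r^{-7/2}s^2/16$.

Write $\Delta(v\cdot z)=b\cdot z+O(s^2)$, and define

$$H=v\cdot z-\frac{s^2\,(b\cdot z)}{2n+4}.$$

Then $\Delta H=O(s^2)$, $\nabla H(x_0)=v$ and $\nabla^2H(x_0)=0$. Let $\chi$ be a smooth cutoff that equals $1$ on $[0,\frac12]$ and vanishes on $[1,\infty)$. The function $H_r=r^{-1/2}\chi(s/r)H$ is supported in $\overline{B_r}$ and satisfies $|\Delta H_r|\le Cr^{-7/2}s^2$.

Consequently, there is a $\delta>0$, independent of $r$, for which $G_r+\delta H_r$ is subharmonic on $B_{3r_0}$. At $x_0$ it has zero Hessian and gradient $\delta r^{-1/2}v$. Multiply it by a fixed cutoff that equals $1$ on $B_{2r_0}$ and is supported in $B_{3r_0}$. Call the result $Q_r$. Then $\Delta Q_r\ge0$ on $B_{2r_0}$, and $\Delta Q_r\ge-C_1$ everywhere, with $C_1>0$ independent of $r$.

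Finally, solve $\Delta f_*=\sigma$, where $\sigma$ is smooth with mean zero, $\sigma\ge-1$, $\sigma(x_0)=-1$, and $\sigma\ge0$ outside $B_{r_0}$. The function $f=f_*+Q_r/C_1$ satisfies the first two conditions in (5). Its Hessian at $x_0$ does not depend on $r$, while $\mathrm{Ric}(\nabla f,\nabla f)(x_0)\to-\infty$ as $r\to0$. The third condition thus holds for small $r$. $\blacksquare$

## References

- G. Alberti, L. Ambrosio and P. Cannarsa (1992). On the singularities of convex functions. *Manuscripta Math.* 76.
- J. Altschuler, J. Niles-Weed and A. Stromme (2022). Asymptotics for semidiscrete entropic optimal transport. *SIAM J. Math. Anal.* 54.
- L. Ambrosio, N. Fusco and D. Pallara (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.
- J.-D. Benamou and Y. Brenier (2000). A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numer. Math.* 84.
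- L. Caffarelli (1998). The obstacle problem revisited. *J. Fourier Anal. Appl.* 4.
- L. Caffarelli and A. Friedman (1979). The free boundary for elastic-plastic torsion problems. *Trans. Amer. Math. Soc.* 252.
- D. Cordero-Erausquin (1999). Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris* 329.
- D. Cordero-Erausquin, R. McCann and M. Schmuckenschläger (2001). A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.* 146.
- M. Erbar (2010). The heat equation on manifolds as a gradient flow in the Wasserstein space. *Ann. Inst. H. Poincaré Probab. Stat.* 46.
- I. Fonseca and S. Müller (1992). Quasi-convex integrands and lower semicontinuity in $L^1$. *SIAM J. Math. Anal.* 23.
- F. Générau, É. Oudet and B. Velichkov (2020). Cut locus on compact manifolds and uniform semiconcavity estimates for a variational inequality. arXiv:2006.07222.
- N. Gigli and S. Mosconi (2015). The abstract Lewy–Stampacchia inequality and applications. *J. Math. Pures Appl.* 104.
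- N. Gozlan and N. Juillet (2020). On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.* 120.
- N. Gozlan, T. Le Gouic and P.-M. Samson (2025). On the quadratic barycentric transport problem. arXiv:2509.04935.
- I. Guo, S. Nilsson and J. Wiesel (2025). Dynamic characterization of barycentric optimal transport problems and their martingale relaxation. Preprint.
- P. Henry-Labordère, G. Loeper, O. Mazhar, H. Pham and N. Touzi (2026). Bridging Schrödinger and Bass: a semimartingale optimal transport problem with diffusion control. arXiv:2603.27712.
- W. Jin and R. Kohn (2000). Singular perturbation and the energy of folds. *J. Nonlinear Sci.* 10.
- Y.-H. Kim and Y. Ruan (2021). Backward and forward Wasserstein projections in stochastic order. arXiv:2110.04822.
- D. Kinderlehrer and G. Stampacchia (1980). *An Introduction to Variational Inequalities and Their Applications.* Academic Press.
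- G. Loeper (2009). On the regularity of solutions of optimal transportation problems. *Acta Math.* 202.
- G. Loeper (2011). Regularity of optimal maps on the sphere: the quadratic cost and the reflector antenna. *Arch. Ration. Mech. Anal.* 199.
- R. McCann (2001). Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.* 11.
- A. Mondino and D. Semola (2021). Weak Laplacian bounds and minimal boundaries in non-smooth spaces with Ricci curvature lower bounds. arXiv:2107.12344.
- X. Tan and N. Touzi (2013). Optimal transportation under controlled stochastic dynamics. *Ann. Probab.* 41.
- C. Villani (2009). *Optimal Transport: Old and New.* Springer.
- R. Wu, H. Xie and Y. Li (2026). The causal uncertainty principle: manifold tearing and the topological limits of counterfactual interventions. arXiv:2603.17385.
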